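\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assA}{\textbf{A}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\W}{\mathbf{W}_2}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hU}{\widehat{\nabla}U}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\FALD}{\textnormal{FALD}}
\newcommand{\VR}{\textnormal{VR-FALD}$^\star$}

\title{Federated Averaging Langevin Dynamics:\\ A short proof by a shifted coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

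\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Wasserstein bounds of Plassier, Durmus and Moulines for Federated Averaging Langevin Dynamics (\FALD{}) and for its variant with control variates, \VR{}. We derive both from one contraction inequality. Each client is compared with a stationary Gibbs chain plus an explicit shift, and a communication round acts on the difference as an orthogonal projection. The proof needs no estimate of the dispersion or of the moments of the iterates, and no stochastic calculus. It also gives more: the discretization error is of second order without any assumption on third derivatives. Finally, two scalar examples show that the step size thresholds in the original bounds must depend on the number of clients (for \FALD{}) and on the refresh probability (for \VR{}).
\end{abstract}

\section{Introduction}

When data are held by many clients that cannot pool them, a model has to be fitted through a limited number of exchanges with a server. Federated averaging \citep{mcmahan} saves exchanges by letting each client take several gradient steps alone. The price is \emph{client drift}: between two exchanges, the local parameters move apart.

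The same trade-off arises in Bayesian inference. \FALD{} \citep{deng} adds Gaussian noise to the local steps in order to sample the posterior. \citet{pdm}, henceforth PDM, bounded its Wasserstein error for random communication times, and did the same for their algorithm \VR{}. They compare the average of the local parameters with a Langevin diffusion. This comparison involves the dispersion of the clients. The dispersion depends on the distance of the iterates to the mode and on the control variates, and both of these depend in turn on the dispersion. Untangling these relations takes a large part of a long supplement. We avoid them by changing the process with which the algorithm is compared.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the two main theorems of PDM (their Theorems 1 and 3) from a single one-step inequality, Proposition~\ref{prop:step}. For \FALD{}, it remains to sum two geometric series. For \VR{}, it remains to do one short induction.
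\item The resulting bounds are explicit and stronger. The discretization term is of order $\gamma^2d/b$, for step size $\gamma$, dimension $d$ and $b$ clients, with no regularity of the Hessians. The range of step sizes in our explicit bound for \FALD{} does not shrink when communications become rare.
\item We settle how the step size thresholds have to be read. The \FALD{} bound of PDM holds as stated, with a threshold of order $1/b$. It is false with the threshold of their supplement, which does not depend on $b$. Their \VR{} bound needs a lower bound on the refresh probability, which only their supplement displays.
\end{itemize}

\paragraph{Related works.}
We know of no other proof of the bounds of PDM. The analysis of \citet{deng} treats periodic communication and uniformly bounded gradient variance, and gives a squared error of first order in $\gamma$. It also goes through the dispersion of the clients and a uniform moment bound. Estimating the dispersion is the usual route for local SGD as well \citep{khaled,gorbunov}. \citet{liang} dispense with Hessian regularity for a different algorithm, a federated Hamiltonian sampler with exact gradients.

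Our shift has two parts, and each has a precedent. The first adapts an idea from the analysis of random reshuffling by \citet{rr,fedrr}, who compare the iterates with points obtained by accumulating gradients at the minimizer. We accumulate them along a stationary chain. Viewing a random communication as a projection in a product space is standard; see \citet{proxskip}.

The second part follows \citet{pw}. They proved that the unadjusted Langevin algorithm has Wasserstein bias $O(\gamma\sqrt d)$ without third derivatives, by splitting the local error of the diffusion into a telescoping term and a martingale increment. Their contraction for the corrected error is the single-client prototype of ours. They obtain the corrector from a Poisson equation, by spectral calculus and smoothing. We replace the diffusion by the Gibbs chain known as the proximal sampler \citep{titsias,lee}, for which the corrector is simply a gradient step. Coupling a centered noise optimally with a Gaussian at each step is also used by \citet{paulin}.

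Finally, gradient noise is known to give federated averaging a bias that persists as the number of clients grows \citep{mangold,tang}. Proposition~\ref{prop:lower} is an elementary instance of this effect.

\paragraph{Notation and Convention.}
We write $|\cdot|$ for the Euclidean norm of $\R^d$, $[b]=\{1,\dots,b\}$ and $\Var(\xi)=\E|\xi-\E\xi|^2$. The Gaussian law is $\mathcal N(a,\Sigma)$. For laws $\mu,\nu$ with finite second moments, $\W^2(\mu,\nu)$ is the minimum of $\E|\xi-\xi'|^2$ over $\xi\sim\mu$, $\xi'\sim\nu$. As in PDM, $\lesssim$ hides a factor that depends only on the constants in the assumptions. Their $p_{\mathrm c},q_{\mathrm c}$ are our $p,q$.

\section{Algorithms and guarantees}

The target is $\pi\propto e^{-U}$ on $\R^d$, where $U=\sum_{i\in[b]}U^i$ and client $i$ has access to estimates $\hU^i_k$ of $\nabla U^i$.

\paragraph{Federated Averaging Langevin Dynamics (FALD).}
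All clients start from $X_0^i=X_0\sim\mu_0$, a law with finite second moment. Given $\gamma>0$, $p\in(0,1]$ and $\tau\in[0,1]$, they iterate
\begin{equation}\label{eq:algo}
\begin{aligned}
\tilde X^i_{k+1}&=X^i_k-\gamma G^i_{k+1}+\sqrt{2\gamma}\,Z^i_{k+1},
\qquad Z^i_k=\sqrt{\tau/b}\,\tilde Z_k+\sqrt{1-\tau}\,\tilde Z^i_k,\\
X^i_{k+1}&=(1-B_{k+1})\tilde X^i_{k+1}+B_{k+1}\,b^{-1}\textstyle\sum_{j\in[b]}\tilde X^j_{k+1}.
\end{aligned}
\end{equation}
The $\tilde Z_k,\tilde Z^i_k$ are standard Gaussian vectors and the $B_k$ are Bernoulli$(p)$. These variables, the gradient estimators and $X_0$ are independent.\footnote{The scaling of $Z^i_k$ is that of the pseudocode and proofs of PDM. Their main text prints $\sqrt\tau$ for $\sqrt{\tau/b}$, which would change the target. The independence across clients in \textbf{A}\ref{A2} is likewise made explicit in their supplement.} \FALD{} is the choice $G^i_{k+1}=\hU^i_{k+1}(X^i_k)$. We write $\mu^{(\mathrm F)}_k$ for the resulting law of $X_k=b^{-1}\sum_iX^i_k$.

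\begin{assA}\label{A1}
Each $U^i$ is $m$-strongly convex, with $m>0$, and has an $L$-Lipschitz gradient.
\end{assA}

\begin{assA}\label{A2}
The random fields $\hU^i_k$, $i\in[b]$, $k\ge1$, are independent, with laws that do not depend on $k$. For all $x,y\in\R^d$, $\E[\hU^i_k(x)]=\nabla U^i(x)$ and $\E|\hU^i_k(x)-\hU^i_k(y)|^2\le\hat L^2|x-y|^2$.
\end{assA}

Jensen's inequality gives $m\le\hat L$. Let $\kappa=L/m$, let $x_\star$ minimize $U$, and set
\begin{gather*}
\sV_\pi=\int\Var\Big(b^{-1}\sum_i\hU^i_1(x)\Big)\pi(\rmd x),\qquad
\sV_\star=\Var\Big(b^{-1}\sum_i\hU^i_1(x_\star)\Big),\\
\sH=b^{-1}\sum_i|\nabla U^i(x_\star)|^2,\qquad \sN=(1-\tau)(1-b^{-1})d .
\end{gather*}
Theorem 1 of PDM asserts that, for some $\bar\gamma>0$ and all $\gamma\le\bar\gamma$ and $k\ge0$,
\begin{equation}\label{eq:pdmF}
\W^2(\mu^{(\mathrm F)}_k,\pi)\lesssim\Big(1-\frac{\gamma m}8\Big)^k\mathsf I(\mu_0)+\frac{\gamma^e\mathsf J}{b}+\gamma\sV_\pi
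+\frac{\gamma^2(1-p)}{p^2}\Big\{\sH+p\sV_\star+\frac db\Big\}+\frac{\gamma\sN}{p},
\end{equation}
with $\mathsf I(\mu_0)<\infty$. Here $(e,\mathsf J)=(1,d)$ in general, and $(e,\mathsf J)=(2,d(1+d/b))$ if the $U^i$ are $C^3$ with $\tilde L$-Lipschitz Hessians. One estimate covers both cases.

\begin{theorem}\label{thm:F}
Assume \textbf{A}\ref{A1}, \textbf{A}\ref{A2} and $\gamma\le m/(4\hat L^2)$. For every $k\ge0$,
\begin{multline}\label{eq:F}
\W^2(\mu^{(\mathrm F)}_k,\pi)\le4\Big(1-\frac{\gamma m}2\Big)^k\W^2(\mu_0,\pi)+\frac{34\kappa L\gamma^2d}{b}+\frac{8\gamma\sV_\pi}{m}\\
+\frac{24\kappa\gamma^2(1-p)}{p^2}\Big\{6\sH+p(b-1)\sV_\pi+\frac{6Ld}{b}\Big\}+\frac{48\kappa\gamma(1-p)\sN}{p}.
\end{multline}
In particular, for both values of $(e,\mathsf J)$ and with $\mathsf I(\mu_0)=\W^2(\mu_0,\pi)$:
\begin{enumerate}
\item[(a)] \eqref{eq:pdmF} holds with $\bar\gamma=\min\{m/(4\hat L^2),\,p/(bL)\}$;
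\item[(b)] \eqref{eq:pdmF} holds with $\bar\gamma=m/(4\hat L^2)$ if $\sV_\star$ is replaced by $b\sV_\star$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:F}. Part (a) is the theorem of PDM. In part (b), $b\sV_\star$ is the average of the clients' own gradient variances at $x_\star$.

\paragraph{Lower bounding the effect of local noise.}
The supplement of PDM claims \eqref{eq:pdmF} with a threshold that does not depend on $b$. We do not prove this version, because it is false: one of the two appearances of $b$ in (a) and (b) is needed.

\begin{proposition}\label{prop:lower}
Let $d=\tau=1$, $p=1/2$, $b\ge1$ and $\gamma\le1/2$. There is an instance of \FALD{} with $m=\tilde L=1$, $L=\hat L=3$, $\sH=0$ and $\sV_\pi=\sV_\star=1/(b\gamma^2)$ such that
\[
\liminf_{k\to\infty}\W(\mu^{(\mathrm F)}_k,\pi)\ge1/10-b^{-1/2}.
\]
\end{proposition}

For this instance, the right-hand side of \eqref{eq:pdmF} has a limit $O(1/(b\gamma))$ as $k\to\infty$, so \eqref{eq:pdmF} fails when $b\gamma$ is large. A threshold that is uniform over instances with given $m,L,\hat L,\tilde L$ must therefore be $O(1/b)$, as in (a). The factor is lost in the first lemma of the section ``Study of FALD'' of PDM. There, for independent centered vectors $\eta^i$, the quantity $b^{-1}\sum_i\E|\eta^i|^2$ is identified with $\E|b^{-1}\sum_i\eta^i|^2$, although it is $b$ times larger. The two cost regimes discussed in their main text are not affected. Indeed, the term in $(b-1)\sV_\pi$ of \eqref{eq:F} vanishes when $p=1$, and also when $\gamma\to0$ with $p/\gamma$ fixed.

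\paragraph{FALD with control variates.}
\VR{} keeps a reference point, with $Y_0=X_0$ and $Y_{k+1}=(1-B^Y_{k+1})Y_k+B^Y_{k+1}X_k$. The $B^Y_k$ are further independent Bernoulli$(q)$ variables, $q\in(0,1]$. The algorithm is \eqref{eq:algo} with
\[
G^i_{k+1}=\hU^i_{k+1}(X^i_k)-\hU^i_{k+1}(Y_k)+b^{-1}\nabla U(Y_k),
\]
and $\mu_k^{(\mathrm{Vr}\star)}$ denotes the corresponding law of $X_k$.

\begin{assA}\label{A3}
For all $i\in[b]$ and $x,y\in\R^d$, $\Var\big(\hU^i_1(x)-\hU^i_1(y)\big)\le\omega|x-y|^2$.
\end{assA}

Theorem 3 of PDM asserts that, for $q\le p$ and $\gamma$ below a threshold,
\begin{equation}\label{eq:pdmV}
\W^2(\mu_k^{(\mathrm{Vr}\star)},\pi)\lesssim\Big(1-\frac{\gamma m}8\Big)^k\mathsf I(\mu_0)+\frac{\gamma^e\mathsf J}{b}+\frac{\gamma^2d\,\omega}{bq}
+\frac{\gamma^2(1-p)}{p^2}\Big\{\gamma\sV_\star+\frac db\Big\}+\frac{\gamma\sN}{p}.
\end{equation}

\begin{theorem}\label{thm:V}
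Assume \textbf{A}\ref{A1}, \textbf{A}\ref{A2}, \textbf{A}\ref{A3}, $q\le p$ and $\gamma\le\min\{m/(192\hat L^2),\,p/(96\sqrt\kappa\,\hat L)\}$. Set
\[
\alpha=\frac{\min\{\gamma m,q\}}8,\qquad
\lambda=\frac{\gamma\omega}{bm}+\frac{24\kappa\hat L^2\gamma^2(1-p)}{p^2},\qquad
s=\frac db\min\Big\{\frac\gamma q,\frac1m\Big\}.
\]
For every $k\ge0$,
\begin{equation}\label{eq:V}
\W^2(\mu_k^{(\mathrm{Vr}\star)},\pi)\le4(1-\alpha)^k\W^2(\mu_0,\pi)+\frac{114\kappa L\gamma^2d}{b}+512\lambda s+\frac{1536\kappa\gamma(1-p)\sN}{p}.
\end{equation}
In particular, if $\gamma m\le q$, then \eqref{eq:pdmV} holds for both values of $(e,\mathsf J)$, with $\mathsf I(\mu_0)=\W^2(\mu_0,\pi)$. It even holds with $\sV_\star$ deleted and $\omega$ replaced by $\omega/b$.
\end{theorem}

The proof is in Section~\ref{sec:V}. The explicit threshold in the supplement of PDM is at most $\min\{m/(192\hat L^2),\,p/(96\kappa\hat L),\,q/(2m)\}$, so Theorem~\ref{thm:V} covers their whole range. Their main text chooses the threshold before $q$. Section~\ref{sec:lower} shows that \eqref{eq:pdmV} cannot hold uniformly as $q\to0$, whereas \eqref{eq:V} is valid for every $q\le p$.

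\section{Proofs outline}

\paragraph{Stationary reference.}
Let $g=\nabla U/b$. We couple the algorithm with a chain $(S_k)$ whose marginals are exactly $\pi$. The corrected point $S_k+\gamma g(S_k)$ takes a Langevin step with gradient $g(S_k)$, up to a \emph{centered} error of variance $O(\gamma^3d/b)$. Centered errors add up in mean square, so $1/(\gamma m)$ steps cost $O(\gamma^2d/b)$.

\paragraph{Shifted coupling.}
Let $D^i_k$ be the displacement from the average that client $i$ would have accumulated since the last communication, had all clients evaluated their gradients along $(S_k)$. We study
\[
\Delta^i_k=X^i_k-S_k-\gamma g(S_k)-D^i_k .
\]
Heterogeneity and Gaussian noise cancel in the recursion for $\Delta_k$. Its local step is a perturbed gradient contraction, because each $U^i$ is strongly convex. A communication replaces the $\Delta^i_k$ by their average, which cannot increase $\sum_i|\Delta^i_k|^2$. The contraction rate therefore does not involve $p$.

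\paragraph{Bounding the shift.}
For \FALD{}, $D_k$ does not depend on the iterates. It is a sum of stationary terms, reset to zero with probability $p$ at each step. For \VR{}, it depends on the iterates only through $Y_k$, an earlier value of $X_k$, which an induction controls.

\section{Conclusion}

Both guarantees of PDM follow from one contraction once client drift and discretization error are built into the reference process. The argument removes the assumption on third derivatives and identifies the correct dependence on the local gradient noise. The complete proofs follow the references.

\appendix

\section{General scheme and technical results}

\paragraph{Problem statement.}
Equip $(\R^d)^b$ with the inner product $\langle\mathbf x,\mathbf y\rangle=b^{-1}\sum_ix^i\cdot y^i$ and its norm $\|\cdot\|$. We identify $x\in\R^d$ with $(x,\dots,x)$, so that $\|x\|=|x|$. The average $P\mathbf x=b^{-1}\sum_ix^i$ is then the orthogonal projection onto $\R^d$. Let $Q=I-P$ and
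\[
F(\mathbf x)=(\nabla U^i(x^i))_{i\in[b]},\qquad
\hF_k(\mathbf x)=(\hU^i_k(x^i))_{i\in[b]},\qquad
g(x)=PF(x)=\nabla U(x)/b .
\]
With bold letters for the vectors of local variables, \eqref{eq:algo} reads
\begin{equation}\label{eq:vec}
\bX_{k+1}=(I-B_{k+1}Q)\big[\bX_k-\gamma\mathbf G_{k+1}+\sqrt{2\gamma}\,\bZ_{k+1}\big].
\end{equation}
The Gaussian vectors $P\bZ_k$ and $Q\bZ_k$ are uncorrelated, hence independent. They satisfy $P\bZ_k\sim\mathcal N(0,I_d/b)$ and $\E\|Q\bZ_k\|^2=\sN$. Strong convexity and co-coercivity \citep[Theorem 2.1.5]{nesterov}, applied to each $U^i$, give
\begin{equation}\label{eq:convex}
\langle F(\mathbf x)-F(\mathbf y),\mathbf x-\mathbf y\rangle\ge\max\big\{m\|\mathbf x-\mathbf y\|^2,\ L^{-1}\|F(\mathbf x)-F(\mathbf y)\|^2\big\}.
\end{equation}

\subsection{The reference chain}

We use two classical facts. First, let $\nu\propto e^{-V}$, where $V$ is $c$-strongly convex with Lipschitz gradient and minimizer $a$. Integration by parts gives
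\begin{equation}\label{eq:ibp}
\int\nabla V\,\rmd\nu=0,\qquad c\int|x-a|^2\,\nu(\rmd x)\le\int\nabla V(x)\cdot(x-a)\,\nu(\rmd x)=d .
\end{equation}
Take $V=U$ and $S\sim\pi$. Since $g(S)=P(F(S)-F(x_\star))$, \eqref{eq:convex} and \eqref{eq:ibp} yield
\begin{equation}\label{eq:moments}
\E|S-x_\star|^2\le\frac d{bm},\qquad
\E|g(S)|^2\le\E\|F(S)-F(x_\star)\|^2\le L\,\E[g(S)\cdot(S-x_\star)]=\frac{Ld}b .
\end{equation}
Second, let the law $\nu$ have a positive $C^1$ density $\rho$ with respect to $\mathcal N(a,hI_d)$. The Gaussian transport inequality \citep{talagrand} and logarithmic Sobolev inequality \citep{gross} state that
\begin{equation}\label{eq:gauss}
\W^2\big(\nu,\mathcal N(a,hI_d)\big)\le2h\int\log\rho\,\rmd\nu\le h^2\int|\nabla\log\rho|^2\,\rmd\nu .
\end{equation}
From now on, $\varepsilon=\gamma^2Ld/b$. Thus $\E|\gamma g(S)|^2\le\varepsilon$.

\begin{lemma}\label{lem:chain}
Assume \textbf{A}\ref{A1}. There is a Markov transition $S_k\mapsto(S_{k+1},\zeta_{k+1})$ whose first component preserves $\pi$, and such that
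\begin{equation}\label{eq:chain}
S_{k+1}+\gamma g(S_{k+1})=S_k+\sqrt{2\gamma}\,\zeta_{k+1}+M_{k+1},
\end{equation}
where, given $S_k$, $\zeta_{k+1}$ has law $\mathcal N(0,I_d/b)$ and $M_{k+1}$ has mean zero and second moment at most $4\gamma L\varepsilon$.
\end{lemma}

\begin{proof}
Let $h=\gamma/b$ and draw $w=S_k+\sqrt h\,\xi$, with $\xi$ standard Gaussian. Let $\nu_w\propto e^{-V}$, where
\[
V(x)=U(x)+\frac{|x-w|^2}{2h},\qquad\text{so that}\qquad h\nabla V(x)=x+\gamma g(x)-w .
\]
The minimizer $a$ of $V$ satisfies $a+\gamma g(a)=w$. Given $(S_k,\xi)$, draw $(S_{k+1},\,a+\sqrt h\,\xi')$ from an optimal coupling of $\nu_w$ and $\mathcal N(a,hI_d)$. This coupling can be chosen measurably in $w$ \citep[Corollary 5.22]{villani}. If $S_k\sim\pi$, then $\nu_w$ is the law of $S_k$ given $w$, and so $S_{k+1}\sim\pi$.

The vector $\xi'$ is standard Gaussian and independent of $(S_k,\xi)$. Hence $\zeta_{k+1}=(\xi+\xi')/\sqrt{2b}$ has the required law, and \eqref{eq:chain} holds with
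\[
M_{k+1}=h\nabla V(S_{k+1})-\sqrt h\,\xi'=\big(S_{k+1}-a-\sqrt h\,\xi'\big)+\gamma\big(g(S_{k+1})-g(a)\big).
\]
Condition on $(S_k,\xi)$. The first expression has mean zero by \eqref{eq:ibp}. The density $\rho$ of $\nu_w$ with respect to $\mathcal N(a,hI_d)$ satisfies $h\nabla\log\rho=-\gamma(g-g(a))$. By \eqref{eq:gauss}, and by \eqref{eq:ibp} with $c=1/h$,
\[
\W^2\big(\nu_w,\mathcal N(a,hI_d)\big)\le\gamma^2\int|g-g(a)|^2\,\rmd\nu_w\le\gamma^2L^2hd=\gamma L\varepsilon .
\]
So each of the two terms of the second expression has second moment at most $\gamma L\varepsilon$.
\end{proof}

\subsection{Derivation of the central inequality}

Couple $X_0\sim\mu_0$ and $S_0\sim\pi$ optimally, and run the chain of Lemma~\ref{lem:chain}. Drive the algorithm with $P\bZ_k=\zeta_k$, and draw the $Q\bZ_k$, $\hF_k$, $B_k$, $B^Y_k$ independently of $X_0$ and of the chain. This leaves the law of the algorithm unchanged. Let $\E_k$ be the conditional expectation given all variables of index at most $k$.

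For both algorithms,
\begin{equation}\label{eq:G}
\mathbf G_{k+1}=\hF_{k+1}(\bX_k)-\hF_{k+1}(S_k)+g(S_k)+\beta_k+\eta_{k+1},
\end{equation}
where
\[
\begin{array}{lll}
\text{\FALD:}&\beta_k=QF(S_k),&\eta_{k+1}=(\hF_{k+1}-F)(S_k),\\[3pt]
\text{\VR:}&\beta_k=QF(S_k)-QF(Y_k),&\eta_{k+1}=(\hF_{k+1}-F)(S_k)-(\hF_{k+1}-F)(Y_k).
\end{array}
\]
In both cases $P\beta_k=0$. Under $\E_k$, the $b$ components of $\eta_{k+1}$ are independent and centered, so
\begin{equation}\label{eq:indep}
\E\|\eta_{k+1}\|^2=b\,\E\|P\eta_{k+1}\|^2 .
\end{equation}
For \FALD{} we assume $\sV_\pi<\infty$, as there is otherwise nothing to prove. All the variables below are then square integrable. Define $D_0=0$ and
\begin{equation}\label{eq:D}
D_{k+1}=(1-B_{k+1})\big(D_k-\gamma\beta_k-\gamma Q\eta_{k+1}+\sqrt{2\gamma}\,Q\bZ_{k+1}\big).
\end{equation}
The shift, the shifted error and the two quantities to be bounded are
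\[
\theta_k=\gamma g(S_k)+D_k,\qquad\Delta_k=\bX_k-S_k-\theta_k,\qquad r_k=\E\|\Delta_k\|^2,\qquad\delta_k=\E\|D_k\|^2 .
\]
Since $PD_k=0$, we have $\E\|\theta_k\|^2\le\varepsilon+\delta_k$ and $X_k-S_k=P\Delta_k+\gamma g(S_k)$. Therefore
\begin{equation}\label{eq:transfer}
\W^2(\mathrm{Law}(X_k),\pi)\le\E|X_k-S_k|^2\le2r_k+2\varepsilon,\qquad r_0\le2\W^2(\mu_0,\pi)+2\varepsilon .
\end{equation}

\begin{proposition}\label{prop:step}
Assume \textbf{A}\ref{A1}, \textbf{A}\ref{A2} and $\gamma\le m/(4\hat L^2)$. For both algorithms and every $k\ge0$,
\begin{align}
r_{k+1}&\le\Big(1-\frac{\gamma m}2\Big)r_k+\gamma m\Big\{3\kappa\delta_k+7\kappa\varepsilon+\frac{2\gamma}m\E\|P\eta_{k+1}\|^2\Big\},\label{eq:r}\\
\delta_{k+1}&\le\Big(1-\frac p2\Big)\delta_k+(1-p)\Big\{\frac{3\gamma^2}p\E\|\beta_k\|^2+\gamma^2\E\|Q\eta_{k+1}\|^2+2\gamma\sN\Big\}.\label{eq:delta}
\end{align}
\end{proposition}

\begin{proof}
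The orthogonal projection $I-B_{k+1}Q$ fixes $\R^d$ and multiplies the range of $Q$ by $1-B_{k+1}$. The sum of \eqref{eq:chain} and \eqref{eq:D} is thus
\[
S_{k+1}+\theta_{k+1}=(I-B_{k+1}Q)\big[S_k+\theta_k-\gamma\{g(S_k)+\beta_k+Q\eta_{k+1}\}+\sqrt{2\gamma}\,\bZ_{k+1}+M_{k+1}\big].
\]
Subtract this from \eqref{eq:vec} and use \eqref{eq:G}:
\[
\Delta_{k+1}=(I-B_{k+1}Q)\big[\Delta_k-\gamma\{\hF_{k+1}(\bX_k)-\hF_{k+1}(S_k)+P\eta_{k+1}\}-M_{k+1}\big].
\]
Let $f=F(\bX_k)-F(S_k)$ and $A=\langle f,\bX_k-S_k\rangle$. Under $\E_k$, the term in braces has mean $f$, and $M_{k+1}$ is centered and independent of it. We drop the projection, expand the square, and use \textbf{A}\ref{A2} and Lemma~\ref{lem:chain}:
\[
\E_k\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-2\gamma A+2\gamma\langle f,\theta_k\rangle+2\gamma^2\hat L^2\|\bX_k-S_k\|^2+2\gamma^2\E_k\|P\eta_{k+1}\|^2+4\gamma L\varepsilon .
\]
By Young's inequality, \eqref{eq:convex} and the condition on $\gamma$,
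\[
2\langle f,\theta_k\rangle\le\frac{\|f\|^2}{2L}+2L\|\theta_k\|^2\le\frac A2+2L\|\theta_k\|^2,\qquad
2\gamma\hat L^2\|\bX_k-S_k\|^2\le\frac A2 .
\]
This leaves a term $-\gamma A$, and $A\ge m\|\Delta_k+\theta_k\|^2\ge\frac m2\|\Delta_k\|^2-L\|\theta_k\|^2$. Taking expectations,
\[
r_{k+1}\le(1-\gamma m/2)\,r_k+3\gamma L(\varepsilon+\delta_k)+2\gamma^2\E\|P\eta_{k+1}\|^2+4\gamma L\varepsilon,
\]
which is \eqref{eq:r}.

In \eqref{eq:D}, the variables $B_{k+1}$, $\eta_{k+1}$ and $Q\bZ_{k+1}$ are independent under $\E_k$, and the last two are centered. Hence
\[
\delta_{k+1}=(1-p)\big\{\E\|D_k-\gamma\beta_k\|^2+\gamma^2\E\|Q\eta_{k+1}\|^2+2\gamma\sN\big\}.
\]
Now $\|D_k-\gamma\beta_k\|^2\le(1+p/2)\|D_k\|^2+(3/p)\gamma^2\|\beta_k\|^2$ and $(1-p)(1+p/2)\le1-p/2$ give \eqref{eq:delta}.
\end{proof}

\section{Main results}

\subsection{Study of FALD}\label{sec:F}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
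Since $S_k\sim\pi$ and $\|F(x_\star)\|^2=\sH$, \eqref{eq:moments} and \eqref{eq:indep} give
\[
\E\|\beta_k\|^2\le2\sH+2Ld/b,\qquad\E\|P\eta_{k+1}\|^2=\sV_\pi,\qquad\E\|Q\eta_{k+1}\|^2=(b-1)\sV_\pi .
\]
Summing the geometric series in \eqref{eq:delta}, and then the one in \eqref{eq:r}, we get
\begin{align*}
\delta_k&\le\bar\delta:=\frac{2\gamma^2(1-p)}{p^2}\Big\{6\sH+p(b-1)\sV_\pi+\frac{6Ld}b\Big\}+\frac{4\gamma(1-p)\sN}p,\\
r_k&\le(1-\gamma m/2)^kr_0+6\kappa\bar\delta+14\kappa\varepsilon+4\gamma\sV_\pi/m .
\end{align*}
With \eqref{eq:transfer}, this proves \eqref{eq:F}.

Since $\gamma\le1/(4m)$, we have $\gamma^2d\lesssim\gamma^e\mathsf J$ in both cases. So only the term in $(b-1)\sV_\pi$ remains to be compared with \eqref{eq:pdmF}. If $\gamma\le p/(bL)$, it is at most $24\gamma\sV_\pi/m$, which gives (a). Part (b) follows from
\[
b\sV_\pi=\E\|(\hF_1-F)(S_0)\|^2\le2b\sV_\star+2\hat L^2\,\E|S_0-x_\star|^2\le2b\sV_\star+\frac{2\hat L^2d}{bm}.\qedhere
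\]
\end{proof}

\subsection{Study of \texorpdfstring{VR-FALD$^\star$}{VR-FALD*}}\label{sec:V}

We need to know how far the reference chain moves between two updates of $Y_k$. The argument is the usual one for reversible chains \citep{ball}.

\begin{lemma}\label{lem:incr}
Assume \textbf{A}\ref{A1}. The stationary chain built in the proof of Lemma~\ref{lem:chain} satisfies $\E|S_n-S_0|^2\le(2d/b)\min\{n\gamma,1/m\}$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Given $w$, the variables $S_0$ and $S_1$ are independent with law $\nu_w$. So the transition operator $K$ is self-adjoint on $L^2(\pi)$ with $0\preceq K\preceq I$, and
\[
\E|S_1-S_0|^2=2\E\big|S_0-\E[S_0\mid w]\big|^2\le2\E|S_0-w|^2=2\gamma d/b .
\]
If $\varphi_1,\dots,\varphi_d$ are the coordinates of $x\mapsto x-x_\star$, then $\E|S_n-S_0|^2=2\sum_j\langle\varphi_j,(I-K^n)\varphi_j\rangle_{L^2(\pi)}$. The first bound follows from $I-K^n\preceq n(I-K)$, and the second from $I-K^n\preceq I$ and \eqref{eq:moments}.
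\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:V}]
By \textbf{A}\ref{A2}, assumption \textbf{A}\ref{A3} also holds with $\min\{\omega,\hat L^2\}$. We may thus suppose $\omega\le\hat L^2$, and then $\lambda\le\frac1{192}+\frac1{384}=\frac1{128}$.

As in PDM, we split at the last update of the reference point. Let $t_0=0$, and let $t_{k+1}=k$ if $B^Y_{k+1}=1$ and $t_{k+1}=t_k$ otherwise. Then $Y_k=X_{t_k}$, $\E[k-t_k]\le1/q$, and $t_k$ is independent of the reference chain. Lemma~\ref{lem:incr} gives $\E|S_k-S_{t_k}|^2\le2s$, so
\[
y_k:=\E|S_k-Y_k|^2\le2z_k+4s,\qquad\text{where }z_k:=\E|X_{t_k}-S_{t_k}|^2 .
\]
By \textbf{A}\ref{A3} and \eqref{eq:indep}, $\E\|P\eta_{k+1}\|^2\le\omega y_k/b$. By \textbf{A}\ref{A2},
\[
\E\|\beta_k\|^2+\E\|Q\eta_{k+1}\|^2=\E\big\|Q\big(\hF_{k+1}(S_k)-\hF_{k+1}(Y_k)\big)\big\|^2\le\hat L^2y_k .
\]
Put $\chi=\kappa\gamma(1-p)\sN/p$. Proposition~\ref{prop:step} gives the first two inequalities below. The third comes from the definition of $t_{k+1}$ and \eqref{eq:transfer}.
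\begin{align*}
r_{k+1}&\le(1-\gamma m/2)\,r_k+\gamma m\,(3\kappa\delta_k+7\kappa\varepsilon+2\lambda y_k),\\
\kappa\delta_{k+1}&\le(1-p/2)\,\kappa\delta_k+p\,(\lambda y_k/8+2\chi),\\
z_{k+1}&\le(1-q)\,z_k+2q\,(r_k+\varepsilon).
\end{align*}
Let $u_k=2(1-\alpha)^k\W^2(\mu_0,\pi)+56\kappa\varepsilon+256\lambda s+768\chi$. We show by induction that
\[
r_k\le u_k,\qquad\kappa\delta_k\le u_k/24,\qquad z_k\le3u_k .
\]
For $k=0$ this follows from \eqref{eq:transfer}, $\delta_0=0$ and $z_0=\W^2(\mu_0,\pi)$. If it holds at $k$, then $\lambda y_k\le6\lambda u_k+4\lambda s\le u_k/16$, and therefore
\begin{align*}
r_{k+1}&\le\big[1-\tfrac{\gamma m}2+\gamma m\big(\tfrac18+\tfrac18+\tfrac18\big)\big]u_k=(1-\gamma m/8)\,u_k,\\
\kappa\delta_{k+1}&\le\big[\tfrac1{24}\big(1-\tfrac p2\big)+p\big(\tfrac1{128}+\tfrac1{384}\big)\big]u_k=(1-p/4)\,u_k/24,\\
z_{k+1}&\le\big[3(1-q)+2q\big(1+\tfrac1{56}\big)\big]u_k\le3(1-q/8)\,u_k .
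\end{align*}
Each of $\gamma m/8$, $p/4$ and $q/8$ is at least $\alpha$, and $(1-\alpha)u_k\le u_{k+1}$. This completes the induction.

By \eqref{eq:transfer}, $\W^2(\mu_k^{(\mathrm{Vr}\star)},\pi)\le2u_k+2\varepsilon$, which proves \eqref{eq:V}. If $\gamma m\le q$, then $\alpha=\gamma m/8$, and the last assertions of the theorem follow from
\[
\lambda s\le\frac{\gamma^2d\,\omega}{mb^2q}+\frac{24\kappa\hat L^2}{m}\cdot\frac{\gamma^2(1-p)}{p^2}\cdot\frac db .\qedhere
\]
\end{proof}

\section{Lower bounds in two scalar cases}\label{sec:lower}

This section is not used in the proofs of Theorems~\ref{thm:F} and~\ref{thm:V}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $U^i(x)=x^2+x-\sin x$ and $\hU^i_k(x)=2x+1-\cos x+\sigma^i_k/\gamma$, where the $\sigma^i_k$ are independent uniform signs. Then $x_\star=0$, and the constants are as stated. Averaging \eqref{eq:algo} over the clients gives
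\[
\E X_{k+1}=(1-2\gamma)\E X_k-\frac\gamma b\sum_i\E[1-\cos X^i_k].
\]
For $k\ge1$, $\tilde X^i_k=R-\sigma^i_k$ with $R$ independent of $\sigma^i_k$. Hence $\E\cos\tilde X^i_k=\cos(1)\,\E\cos R\le3/5$. Keeping only the event $B_k=0$, we get $\E[1-\cos X^i_k]\ge1/5$, so that $\limsup_k\E X_k\le-1/10$. By \eqref{eq:moments}, the mean of $\pi$ is at most $b^{-1/2}$ in absolute value. Finally, $\W$ is at least the distance between the means.
\end{proof}

\paragraph{The bound \eqref{eq:pdmV} is not uniform in $q$.}
Take $d=\tau=1$, $b=2$, $p=1/2$, $U^1(x)=x^2/2$ and $U^2(x)=3x^2/2$, with exact gradients, so that $\omega=\sV_\star=0$. Fix $\gamma\le1/3$ and $X_0=x_0\in\R$. Suppose that \eqref{eq:pdmV} holds for all small $q$, with $\mathsf I(\mu_0)$ independent of $q$. For fixed $k$, as $q\to0$, the law of $X_k$ converges in total variation to its law under the scheme with $Y_k\equiv x_0$. By lower semicontinuity of $\W$, that scheme satisfies \eqref{eq:pdmV} too.

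Its mean $\E\bX_k$ follows an affine recursion with linear part $(I-Q/2)\operatorname{diag}(1-\gamma,1-3\gamma)$, which is a strict contraction. The limit $(a-v,a+v)$ solves
\[
2a+v=0,\qquad 2v=v-\gamma(a+2v-x_0).
\]
Thus $\E X_k\to a=-\gamma x_0/(2+3\gamma)$, whereas $\pi$ is centered. This bias is unbounded in $x_0$, but the limit of the right-hand side of \eqref{eq:pdmV} does not depend on $x_0$, a contradiction.

\end{document}
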